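# Minimax prediction in the historical function-on-function linear model with covariate and response observed on short asynchronous windows

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the function-on-function linear model when both curves are missing completely at random on parts of their domain, and distant parts of the covariate are never seen on the same subject. We show that the response can supply the missing covariance when the model is historical, that is, when the response does not depend on the future of the covariate. For curves observed on unions of cells and slopes that are injective on each cell, we characterize the designs that identify the model.

We then consider Gaussian curves recorded without error, and a slope of smoothness $\beta\ge1$ that is non-degenerate on the diagonal. The covariance of the covariate need only be comparable to that of an integrated Brownian motion with random initial values. If every short part of the response is sometimes seen with every short part of the covariate, the minimax prediction error is of order $n^{-2\beta/(2\beta+2\nu+1)}$, where the signal has $\nu\ge0$ more derivatives than the noise. The exponent does not depend on the length of the windows, and equals the complete-data exponent exactly when $\nu=0$. We also determine the effect of additional complete pairs and of a departure from the historical model.

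**Keywords.** Historical functional linear model, Partially observed functional data, Functional fragments, Identification, Minimax rate, Volterra operator.

## 1 Introduction

The function-on-function linear model $Y=\Theta X+\epsilon$ is the basic tool for predicting one curve from another (Ramsay and Silverman, 2005). Optimal rates are known for complete curves (Crambes and Mas, 2013; Imaizumi and Kato, 2018) and for curves measured at random points spread over the whole domain (Yan and Yao, 2026). When both curves are indexed by time, it is natural to require that $Y(s)$ depend on $X$ only up to time $s$. This is the historical model of Malfait and Ramsay (2003), also studied by Harezlak et al. (2007) and, with a concurrent term, by Kneip et al. (2026).

Crambes et al. (2023) consider the case where $X$ and $Y$ are each observed on their own part of the domain. They reconstruct $X$ following Kneip and Liebl (2020), reconstruct or impute $Y$, and bound the prediction error. In their data example no curve is complete. Such samples raise a basic difficulty, because reconstruction and regression both rely on the covariance $\Gamma$ of $X$ at all pairs of times. It is usual to assume that each pair of times is seen on some subjects (Kraus, 2015; Wang et al., 2021; see Risebrow and Berrett, 2026, for vector covariates).

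Short windows only reveal $\Gamma$ on a band around the diagonal, and a band has many extensions in general (Waghmare and Panaretos, 2022). The known remedies select one extension by restricting $\Gamma$. They use a Markov property (Delaigle and Hall, 2016), analyticity (Descary and Panaretos, 2019; Lin et al., 2021), linear predictability (Delaigle et al., 2021) or a parametric correlation (Lin and Wang, 2022).

The objective of this paper is to show that historical regression can do without such an extension, and to find the optimal rate. The cross-covariance $\Delta=\Theta\Gamma$ satisfies

$$\Theta\Delta^*=\Delta\Theta^*. \tag{1.1}$$

This equation is linear in $\Theta$ and does not contain $\Gamma$. If the windows of $X$ and $Y$ are placed independently, all of $\Delta$ can be estimated, however short they are. By antisymmetry, (1.1) gives one condition for each pair $t<s$, and a historical kernel has one unknown for each such pair. We prove that, under a non-degeneracy condition on the diagonal, these conditions and local regressions determine the slope in a stable way.

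Our main result concerns $n$ incomplete pairs, in which two given parts of $X$ are never seen together, and $n_0\ge0$ complete pairs. The slope may depart from the historical model by an amount $\tau\in[0,1]$. Under the assumptions of Section 4.3, the minimax prediction error is of order

$$\min\left\{(n_0+1)^{-\frac{2\beta}{2\beta+1}},\ \ \tau^2+n^{-\frac{2\beta}{2\beta+2\nu+1}}\right\}. \tag{1.2}$$

These assumptions include Gaussian curves, a covariance comparable to a Sobolev covariance, and joint coverage of all parts of $X$ and $Y$. The curves are centered and recorded continuously, without error, inside their windows. The smoothness indices are known.

To our knowledge, the use of (1.1) for partially observed curves, the characterization of identifying designs and the rate (1.2) are new. Two earlier ideas play a role. The first is that an instrument can identify the dependence between variables never observed together, as in statistical matching (Kim et al., 2016); see Johannes (2016) and Benatia et al. (2017) for functional instruments. Here the past response serves as the instrument. The second is the classical fact that a Volterra operator is determined by its antisymmetric part (Gohberg and Krein, 1970). Lemma 5.3 is a weighted and discretized form of this fact.

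Section 2 presents the model. Section 3 deals with identification, and Section 4 with estimation and minimax rates. The proofs are gathered in Section 5.

## 2 The centered historical function-on-function linear model

### 2.1 Model and observations

All curves belong to $\mathbb L^2=\mathbb L^2[0,1]$. We write $\|\cdot\|$ for vector and operator norms, $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle_2$ for the Hilbert–Schmidt norm and inner product, and $u\otimes v=\langle u,\cdot\rangle v$. We denote by $H^m$ the Sobolev space on $[0,1]$, and set

$$\|f\|_{-m}=\sup\{\langle f,y\rangle:\|y\|_{H^m}\le1\}.$$

The Hölder space $C^\beta$ consists of the functions whose derivatives of order $\lceil\beta\rceil-1$ are Hölder with exponent $\beta-\lceil\beta\rceil+1$.

The model is

$$Y=\Theta X+\epsilon, \tag{2.1}$$

with $X$ and $\epsilon$ centered and uncorrelated. We put $\Gamma=\mathbb E(X\otimes X)$ and $\Delta=\mathbb E(X\otimes Y)$. The slope $\Theta$ is *historical* if, for every $s$, the restriction of $\Theta x$ to $[0,s]$ depends only on that of $x$. The main example is

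$$(\Theta x)(s)=\alpha(s)x(s)+\int_0^s\theta(t,s)x(t)\,dt, \tag{2.2}$$

where the concurrent coefficient $\alpha$ may be identically zero.

For $i=1,\dots,n$, we observe closed sets $O_i^X,O_i^Y\subset[0,1]$, the restriction of $X_i$ to $O_i^X$, and the restriction of $Y_i$ to $O_i^Y$. The subjects are independent and identically distributed. The pair $(O^X,O^Y)$ is independent of $(X,Y)$.

### 2.2 Operatorial point of view

To obtain rates, we work with derivatives of the curves, which can be computed locally. Fix integers $r\ge1$ and $\kappa\ge0$, and put $\rho=r+\kappa$. Let $(Jf)(s)=\int_0^sf$ and $\mathcal H=\mathbb R^r\oplus\mathbb L^2$. Define two Hilbert–Schmidt operators from $\mathcal H$ to $\mathbb L^2$ by

$$\iota(a,f)(t)=\sum_{l=0}^{r-1}a_l\frac{t^l}{l!}+J^rf(t),\qquad A=J^\kappa\iota .$$

The map $\iota$ is an isomorphism from $\mathcal H$ onto $H^r$.

Suppose that $X$ is Gaussian and that $\Gamma=\iota G\iota^*$ with $G$ bounded. Then $X$ has $C^{r-1}$ paths, and $\langle X,f\rangle=\xi(\iota^*f)$, where

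$$\xi(a,f)=\sum_{l<r}a_lX^{(l)}(0)+\int_0^1 f\,dX^{(r-1)},\qquad \mathbb E\,\xi(\varphi)\xi(\varphi')=\langle G\varphi,\varphi'\rangle .$$

If $f$ is a polynomial on an interval and zero elsewhere, integration by parts computes the integral from the values of $X$ on that interval.

We write the slope as $\Theta\iota=AU$, where $U$ acts on $\mathcal H$ by

$$U(a,f)=\Big(Ba,\ \ \sum_{l<r}a_lu_l+bf+\int_0^1v(t,\cdot)f(t)\,dt\Big). \tag{2.3}$$

Here $B$ is a matrix, and $b$, $u_l$ and $v$ are functions. The signal is defined by $\langle\Theta X,f\rangle=\xi(U^*A^*f)$. For an operator $W$ of the form (2.3), its *instantaneous part* $W^\circ$ is obtained by keeping $B$ and $b$ and setting $u_l=0$ and $v=0$.

This form covers (2.2) when $\alpha$ is smooth and $\theta$ is smooth on the closed triangle $\{t\le s\}$.

- If $\alpha$ does not vanish, take $\kappa=0$. Then $b=\alpha$.
- If $\alpha\equiv0$ and $\theta(s,s)$ does not vanish, take $\kappa=1$. Then $b(s)=\theta(s,s)$.
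- If $\alpha\equiv0$ and $\theta$ vanishes on the diagonal to the exact order $\kappa-1$, then $b(s)=\partial_s^{\kappa-1}\theta(t,s)|_{t=s}$.

In each case, differentiating (2.2) $\rho$ times gives (2.3), with $v=0$ for $t>s$ and with $B$ triangular with diagonal entries $b(0)$.

An estimator is a data-dependent operator $\widehat\Theta$ such that $\widehat\Theta\iota$ is Hilbert–Schmidt. Its prediction error for an independent curve $X_{new}$ is

$$R(\widehat\Theta)=\mathbb E\|\widehat\Theta X_{new}-\Theta X_{new}\|^2=\mathbb E\|(\widehat\Theta\iota-AU)G^{1/2}\|_2^2. \tag{2.4}$$

## 3 The model with partially observed covariate and response: Identifying the slope and the covariance

This section uses neither Gaussianity nor smoothness. Let $I_1,\dots,I_K$ be consecutive intervals that partition $[0,1]$. Write $X_{[j]}$ and $Y_{[j]}$ for the restrictions of the curves to $I_j$, and $\Theta_{jk}$ and $\Gamma_{jk}$ for the blocks mapping $\mathbb L^2(I_k)$ to $\mathbb L^2(I_j)$. Two pieces are *seen together* if, with positive probability, both are entirely observed on the same subject.

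Let $\mathcal F$ be the family of models (2.1) with finite second moments in which $\Theta$ is bounded and historical, and every $\Theta_{jj}$ is injective. The three examples of Section 2.2 have injective diagonal blocks, since differentiation turns $\Theta_{jj}x=0$ into a Volterra equation of the second kind. Consider two conditions on the design.

**(C.1)** For all $j\le k$, $X_{[j]}$ and $Y_{[k]}$ are seen together.

**(C.2)** For all $j<k$, $X_{[k]}$ is seen together with $X_{[j]}$ or with $Y_{[j]}$.

**Theorem 3.1.** *(i) Under (C.1) and (C.2), two models of $\mathcal F$ that give the same law to the observations have the same $\Gamma$, and their slopes satisfy $\Theta X=\Theta'X$ almost surely.*

*(ii) Suppose that $O^X$ and $O^Y$ are unions of cells and that (C.1) or (C.2) fails. Then there are two Gaussian models in $\mathcal F$ that give the same law to the observations and satisfy $\mathbb E\|\Theta X-\Theta'X\|^2>0$.*

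**Remark 3.2.** Condition (C.2) says that an early piece of the response can replace the corresponding piece of the covariate. Measurements of $X$ taken *after* those of $Y$ are therefore useful, although they do not enter the regression equation for the observed part of $Y$.

**Remark 3.3.** Some asynchrony is necessary. If $O^X=O^Y$ is always an interval of length at most $\delta<1$, the slope is not identified. This follows from construction (a) in Section 5.1, applied to two intervals more than $\delta$ apart.

## 4 The model with partially observed covariate and response: Predicting without reconstruction

### 4.1 Local statistics of the covariate and the response

We fix integers $K\ge1$ and $D>d\ge1$, and set $h=1/K$ and $I_j=[(j-1)h,jh]$. A function on a cell is extended by zero, and $\psi\in\mathbb L^2$ is identified with $(0,\psi)\in\mathcal H$.

For the response, let

$$\Psi=\{x^\rho(1-x)^\rho q(x):q\text{ a polynomial of degree}\le D\}.$$

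Let $\Psi^0\subset\Psi$ consist of the functions orthogonal to all polynomials of degree at most $d$. Denote by $\Psi_j$ and $\Psi_j^0$ the copies of these spaces rescaled to $I_j$. For $\psi\in\Psi_j$, integration by parts gives $A^*\big((-1)^\rho\psi^{(\rho)}\big)=\psi$.

The initial values require $r$ more vectors. For $0\le l<r$, let $f_l$ be the polynomial on $I_1$ of degree at most $\rho+d$ such that $\langle f_l,q\rangle=q^{(\kappa+l)}(0)$ for all polynomials $q$ of degree at most $\rho+d$. Then

$$g_l:=A^*f_l=(e_l,\chi_l),$$

where $e_l$ is a coordinate vector and $\chi_l=(J^*)^\rho f_l$ is a polynomial on $I_1$. The function $\chi_l$ is orthogonal to all polynomials $q$ of degree at most $d$, because $\langle\chi_l,q\rangle=(J^\rho q)^{(\kappa+l)}(0)=0$. By scaling,

$$\|f_l\|\le Ch^{1/2-\rho},\qquad \|\chi_l\|\le Ch^{1/2}, \tag{4.1}$$

with $C$ independent of $h$ and $D$.

Put $E_j=\Psi_j$ and $E_j^0=\Psi_j^0$ for $j\ge2$. For $j=1$, add the span of the $g_l$ to both spaces. Let $Q_j$, $Q_j^0$ and $Q$ be the orthogonal projections on $E_j$, $E_j^0$ and $E=\bigoplus_jE_j$. As $A^*$ is injective, each $g\in E$ equals $A^*f$ for a unique $f$, and we set

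$$\zeta(g)=\langle Y,f\rangle .$$

For $g\in E_j$, this statistic only uses $Y$ on $I_j$.

For the covariate, let $\Phi_j$ be the space of polynomials on $I_j$ of degree at most $2\rho+D+d+1$, with $\mathbb R^r$ added when $j=1$. Let $P_j$ and $P$ be the projections on $\Phi_j$ and $\Phi=\bigoplus_j\Phi_j$. For $\varphi\in\Phi_j$, the statistic $\xi(\varphi)$ only uses $X$ on $I_j$.

Define $T=QUGP$ and $G_j=P_jGP_j$, so that $\langle g,T\varphi\rangle=\mathbb E\,\zeta(g)\xi(\varphi)$ for $g\in E$ and $\varphi\in\Phi$. Let $\mathcal N_{jk}$ be the set of subjects with $I_j\subset O_i^Y$ and $I_k\subset O_i^X$, and let $N_{jk}$ be its size. The empirical counterparts are given, for $g\in E_j$ and $\varphi,\varphi'\in\Phi_k$, by

$$\langle g,\widehat T\varphi\rangle=\frac1{N_{jk}}\sum_{i\in\mathcal N_{jk}}\zeta_i(g)\xi_i(\varphi),\qquad
\langle\varphi',\widehat G_k\varphi\rangle=\frac1{N_{kk}}\sum_{i\in\mathcal N_{kk}}\xi_i(\varphi')\xi_i(\varphi).$$

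No statistic involves two different cells of the same covariate curve.

### 4.2 Estimation of the slope operator and prediction

Let $\mathcal U_h$ be the linear space of operators (2.3) such that:

- $b$ and the $u_l$ are polynomials of degree at most $d$ on each cell;
- $v=0$ for $t>s$, and $v$ is a polynomial of total degree at most $d$ on each set $(I_j\times I_k)\cap\{t\le s\}$.

Let $\mathcal V_h=\{W\in\mathcal U_h:W^\circ=0\}$. The choice of degrees and the vanishing moments give $W^*E\subset\Phi$ and $W^*E_j^0\subset\Phi_j$ for $W\in\mathcal U_h$. In other words,

$$QW=QWP,\qquad Q_j^0W=Q_j^0WP_j. \tag{4.2}$$

The estimator consists of two linear least squares steps.

**Step 1: the instantaneous part.** On each cell, compute the regression operator $\widehat R_j=Q_j^0\widehat TP_j\widehat G_j^{-1}P_j$. Let $\widehat W_j$ minimize $\|Q_j^0W-\widehat R_j\|_2$ over $W\in\mathcal U_h$. Define $\widehat U^\circ$ by taking the matrix $B$ of $\widehat W_1$ and, on each $I_j$, the function $b$ of $\widehat W_j$.

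**Step 2: the memory part.** The empirical form of (1.1) is $\widehat{\mathcal S}(W)=0$, where

$$\widehat{\mathcal S}(W)=QW\widehat T^*-\widehat TW^*Q .$$

Let $\widehat V$ minimize $\|\widehat{\mathcal S}(\widehat U^\circ+H)\|_2$ over $H\in\mathcal V_h$, and put $\widehat U=\widehat U^\circ+\widehat V$.

Ties are broken by any measurable rule. We set $\widehat U=0$ if some $N_{jk}$ is zero or some $\widehat G_j$ is singular on $\Phi_j$. Finally, $\widehat\Theta\iota$ is the projection of $A\widehat U$ on the Hilbert–Schmidt ball of radius $(2+r)L\|A\|_2$, with $L$ as below. The prediction for a new curve is $\widehat\Theta X_{new}$.

### 4.3 Assumptions

Fix $L\ge2$, $\beta\ge1$ and a real number $m\in(1/2,\rho]$. Set $\nu=\rho-m$, and let $\tau\in[0,1]$.

**(A.1)** $X$ is Gaussian, and $\Gamma=\iota G\iota^*$ with $L^{-1}\mathrm{Id}\le G\le L\,\mathrm{Id}$.

**(A.2)** $\epsilon$ is Gaussian and independent of $X$, and $\operatorname{Var}\langle\epsilon,f\rangle\le L\|f\|_{-m}^2$ for all $f\in\mathbb L^2$.

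**(A.3)** $\Theta\iota=AU$ with $U$ as in (2.3), and:

- $\|B\|\le L$, $\|B^{-1}\|\le L$ and $|b|\ge1/L$;
- $\|b\|_{C^{\beta+1/2}}\le L$ and $\|u_l\|_{C^\beta}\le L$;
- $v$ has $C^\beta$ norm at most $L$ on each of the triangles $\{t<s\}$ and $\{t>s\}$.

**(A.4)** $\iint_{t>s}v(t,s)^2\,dt\,ds\le\tau^2$.

**(A.5)** There are $\pi,\delta\in(0,1]$ such that $\mathbb P(I\subset O^X,\ I'\subset O^Y)\ge\pi$ for all intervals $I,I'\subset[0,1]$ of length $\delta$.

**(A.6)** There are two disjoint open intervals $I^-,I^+\subset[0,1]$ such that, almost surely, $O^X$ does not meet both.

We denote by $\mathcal P(\tau)$ the class of models satisfying (A.1)–(A.4).

Assumption (A.1) is a link condition, as in Cardot and Johannes (2010). It says that the reproducing kernel space of $X$ is $H^r$, so the eigenvalues of $\Gamma$ are of order $k^{-2r}$. It holds for the stationary Ornstein–Uhlenbeck process ($r=1$) and for Matérn processes of index $r-1/2$. The operator $G$ is unknown and need not have any smoothness.

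Assumption (A.2) holds, for instance, for Matérn noise of index $m-1/2$. The number $\nu$ measures how much smoother the signal is than the noise. Assumption (A.3) holds for the examples of Section 2.2 when $L$ is large enough. The case $\tau=0$ of (A.4) is the historical model.

As an example of a design, let $O^X$ and $O^Y$ be of the form $[c-\delta,c+\delta]\cap[0,1]$, with independent uniform centers. Then (A.5) holds with $\pi=\delta^2$, and (A.6) holds if $\delta<1/2$. Fully observed responses are also allowed. Assumption (A.6) is only used for the lower bound.

### 4.4 Asymptotic results

**Theorem 4.1.** *Assume (A.5) and $(n\pi)^{-1/(2\beta+2\nu+1)}\le\delta$. Take $d=\lceil\beta\rceil$ and $K=\lceil(n\pi)^{1/(2\beta+2\nu+1)}\rceil$. There are an integer $D$ and a constant $C$, depending only on $(r,\kappa,m,\beta,L)$, such that the estimator of Section 4.2 satisfies, for every $\tau\in[0,1]$,*

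$$\sup_{\mathcal P(\tau)}R(\widehat\Theta)\le C\left(\tau^2+(n\pi)^{-\frac{2\beta}{2\beta+2\nu+1}}\right).$$

The estimator does not use $\tau$, and $C$ does not depend on $\delta$ or $\pi$. The windows may therefore shrink with $n$. In the example above, the theorem applies whenever $\delta\ge n^{-1/(2\beta+2\nu+3)}$. We do not claim that the dependence on $\pi$ is optimal. For a fixed design, the next theorem gives the exact order of the risk.

**Theorem 4.2.** *Fix a law of $(O^X,O^Y)$ satisfying (A.5) and (A.6). Suppose that we observe $n\ge1$ pairs from this design and $n_0\ge0$ further independent complete pairs. Then*

$$\inf_{\widetilde\Theta}\ \sup_{\mathcal P(\tau)}R(\widetilde\Theta)\ \asymp\ \min\left\{(n_0+1)^{-\frac{2\beta}{2\beta+1}},\ \ \tau^2+n^{-\frac{2\beta}{2\beta+2\nu+1}}\right\},$$

*where the infimum is over all estimators and the constants do not depend on $n$, $n_0$ or $\tau\in[0,1]$.*

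**Corollary 4.3.** *Under the assumptions of Theorem 4.2, the minimax prediction errors are those of Table 1.*

Table 1: Minimax prediction error depending on the data, the slope and the noise.

| Data | Model | Order of the error |
|---|---|---|
| $n$ complete pairs | any $\tau$, any $\nu$ | $n^{-2\beta/(2\beta+1)}$ |
| $n$ incomplete pairs | $\tau=0$, $\nu=0$ | $n^{-2\beta/(2\beta+1)}$ |
| $n$ incomplete pairs | $\tau=0$, $\nu>0$ | $n^{-2\beta/(2\beta+2\nu+1)}$ |
| $n$ incomplete pairs | $\tau>0$ fixed | $\tau^2$ as $n\to\infty$ |

**Remark 4.4.** With complete curves, the smoothness of the noise has no effect on the rate. It matters once two parts of $X$ are never seen together, because their covariance must be recovered by inverting the slope against the noise. This cost is paid only once. The exponent is the same whether the windows cover 1% or 99% of the domain.

**Remark 4.5.** Crambes et al. (2023) compare their methods numerically with the deletion of incomplete pairs. In our setting with $\tau=0$, the incomplete pairs improve the order of the risk exactly when $n/(n_0+1)^{1+2\nu/(2\beta+1)}\to\infty$.

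## 5 Proofs

Unless stated otherwise, the constants $C,c>0$ depend only on $(r,\kappa,m,\beta,L)$ and $D$. In Sections 5.1 and 5.4 they may also depend on the design and on the fixed intervals and bump functions.

### 5.1 Proof of Theorem 3.1

**Part (i).** Primes refer to the second model. We prove by induction on $k$ that $\Gamma'_{ij}=\Gamma_{ij}$ for $i,j\le k$ and that, in both models,

$$\sum_{i\le j}(\Theta'_{ji}-\Theta_{ji})X_{[i]}=0\quad\text{almost surely, for all } j\le k. \tag{5.1}$$

Assume this for $k-1$; it is empty when $k=1$. We first show that $\Gamma'_{jk}=\Gamma_{jk}$ for $j=1,\dots,k-1$ in turn. This is clear if $X_{[j]}$ and $X_{[k]}$ are seen together. Otherwise, by (C.2), $\mathbb E(X_{[k]}\otimes Y_{[j]})$ is the same in both models. With (5.1), this gives

$$\sum_{i\le j}\Theta_{ji}\Gamma_{ik}=\sum_{i\le j}\Theta'_{ji}\Gamma'_{ik}=\sum_{i\le j}\Theta_{ji}\Gamma'_{ik}.$$

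The terms with $i<j$ already agree. Hence $\Theta_{jj}(\Gamma'_{jk}-\Gamma_{jk})=0$, and injectivity gives the claim. By (C.1), $X_{[k]}$ is observed with positive probability, so $\Gamma'_{kk}=\Gamma_{kk}$ as well.

Now let $F=(\Theta'_{ki}-\Theta_{ki})_{i\le k}$ and $\Gamma_{\le k}=(\Gamma_{ij})_{i,j\le k}$. By (C.1), the operators $\mathbb E(X_{[j]}\otimes Y_{[k]})$, $j\le k$, agree in both models, so $F\Gamma_{\le k}=0$. Thus $\operatorname{tr}(F\Gamma_{\le k}F^*)=0$, which is (5.1) for $j=k$.

**Three families of Gaussian models.** These families will also give the lower bound. Let $I^-$ and $I^+$ be disjoint open intervals, with $I^-$ on the left. Fix $y\in C_c^\infty(I^+)$ with $\|y^{(\rho)}\|=1$. For $x\in C_c^\infty(I^-)$, put

$$w=(0,x^{(\rho)}),\qquad z=(0,y^{(\rho)}),\qquad\gamma=\|w\|,\qquad S=w\otimes z+z\otimes w .$$

The functions $\iota w=x^{(\kappa)}$ and $Aw=x$ are supported in $I^-$. The functions $\iota z=y^{(\kappa)}$ and $Az=y$ are supported in $I^+$. Also $w\perp z$ and $S^2=w\otimes w+\gamma^2z\otimes z$. Consider the following choices, where the last column is a direct computation.

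| | $G$ | $U$ | $UG-\mathrm{Id}$ |
|---|---|---|---|
| (a) | $\mathrm{Id}$ | $\mathrm{Id}+w\otimes z$ | $w\otimes z$ |
| (b) | $\mathrm{Id}+S$ | $\mathrm{Id}-w\otimes z$ | $z\otimes w-\gamma^2z\otimes z$ |
| (c) | $\mathrm{Id}+S$ | $G^{-1}=\mathrm{Id}+(S^2-S)/(1-\gamma^2)$ | $0$ |

Let $\iota_m:H^m\to\mathbb L^2$ be the embedding, which is Hilbert–Schmidt because $m>1/2$. Since $m\le\rho$, we have $A=\iota_mA_m$ with $A_m:\mathcal H\to H^m$ bounded. In each case we give the noise the covariance $\iota_m\Lambda\iota_m^*$, where

$$\Lambda=\mathrm{Id}+A_m(\mathrm{Id}-UGU^*)A_m^* .$$

If $\|x^{(\rho)}\|_{C^\beta}$ is small enough, then $G$ and $\Lambda$ lie between $\mathrm{Id}/2$ and $2\,\mathrm{Id}$, and (A.1)–(A.3) hold. Assumption (A.4) holds with $\tau=0$ in (a) and (b), and with $\tau=C\gamma$ in (c).

The covariance of $(X,Y)$ is $(\iota\oplus\iota_m)\,\mathcal C\,(\iota\oplus\iota_m)^*$, with

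$$\mathcal C=\begin{pmatrix}G&(A_mUG)^*\\A_mUG&A_mA_m^*+\mathrm{Id}\end{pmatrix}. \tag{5.2}$$

We record three consequences.

- The covariance of $Y$ does not depend on $x$.
- The term $S$ affects $\mathbb E X(t)X(t')$ only when one time is in $I^-$ and the other is in $I^+$.
- In $UG$, the term $w\otimes z$ affects $\mathbb EX(t)Y(s)$ only for $t\in I^-$, $s\in I^+$. The term $z\otimes w$ affects it only for $t\in I^+$, $s\in I^-$.

**Part (ii).** Take a small $x\ne0$. If (C.1) fails for some $j\le k$, choose $I^-\subset I_j$ and $I^+\subset I_k$, and compare the models (a) for $x$ and $-x$. If (C.2) fails for some $j<k$, do the same with (b). In both cases all observed covariances agree, so the Gaussian observations have the same law.

The slopes are $J^\kappa(\mathrm{Id}\pm x^{(\rho+r)}\otimes y^{(\kappa)})$. They are bounded and historical. Their diagonal blocks are injective because the rank-one term is nilpotent. Finally,

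$$\mathbb E\|\Theta X-\Theta'X\|^2=4\|(w\otimes y)G^{1/2}\|_2^2>0.\qquad\square$$

### 5.2 Preliminary lemmas

Let $U_c$ be the operator $U$ with $v$ replaced by $v\mathbb 1_{t\le s}$. By (A.4), $\|U-U_c\|_2\le\tau$. The operator $U_c$ is block triangular on $\mathbb R^r\oplus\mathbb L^2$, and the Neumann series for a bounded Volterra kernel shows that

$$\|U_c\|+\|U_c^{-1}\|\le C .$$

Let $U_h=U_h^\circ+V_h\in\mathcal U_h$ be obtained from $U_c$ by keeping $B$ and taking Taylor polynomials of $b$, $u_l$ and $v$ on each piece. The uniform errors are $O(h^{\beta+1/2})$ for $b$ and $O(h^\beta)$ for the other functions. Since $\dim E\le CK$, we get

$$\|U-U_h\|+\|Q(U-U_h)\|_2\le C\eta,\qquad\eta:=h^\beta+\tau. \tag{5.3}$$

Put $N=n\pi$, $\sigma^2=h^{-2\nu}/N$, $Z=\widehat T-T$ and

$$Z_0^2=\sum_{j=1}^K\Big(\|Q_jZP_j\|_2^2+\|\widehat G_j-G_j\|_2^2\Big).$$

**Lemma 5.1.** *Conditionally on observation sets for which all $N_{jk}\ge N/2$, the operator $Z$ is centered, and for every fixed operator $F:\Phi\to E$,*

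$$\mathbb E\langle F,Z\rangle_2^2\le C\sigma^2\|F\|_2^2,\qquad \mathbb EZ_0^2\le CK\sigma^2,\qquad\mathbb E\|Z\|_2^4\le CK^4\sigma^4 .$$

*Proof.* Let $g=A^*f\in E$. Write $g=\sum_la_lg_l+\psi$ with $\psi\in\bigoplus_j\Psi_j$. Then $|a|+\|\psi\|\le C\|g\|$ and $f=\sum_la_lf_l+(-1)^\rho\psi^{(\rho)}$. By (4.1) and scaling, $\|f\|\le Ch^{-\rho}\|g\|$.

Every $y\in H^\rho$ is the sum of a polynomial of degree less than $\kappa$, to which $f$ is orthogonal, and of some $A\varphi$ with $\|\varphi\|\le C\|y\|_{H^\rho}$. Hence $\langle f,y\rangle=\langle g,\varphi\rangle$ and $\|f\|_{-\rho}\le C\|g\|$. Since $H^m$ is the interpolation space $[\mathbb L^2,H^\rho]_{m/\rho}$ (Lions and Magenes, 1972, Chapter 1),

$$\|f\|_{-m}\le C\|f\|^{1-m/\rho}\|f\|_{-\rho}^{m/\rho}\le Ch^{-\nu}\|g\| .$$

As $\zeta(g)=\xi(U^*g)+\langle\epsilon,f\rangle$, it follows that $\operatorname{Var}\zeta(g)\le Ch^{-2\nu}\|g\|^2$.

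Regard $\zeta_i$ and $\xi_i$ as jointly Gaussian vectors in $E$ and $\Phi$. For any fixed operator $F'$, Isserlis' formula gives

$$\operatorname{Var}\langle\zeta_i,F'\xi_i\rangle\le2\|\operatorname{Cov}\zeta_i\|\,\|\operatorname{Cov}\xi_i\|\,\|F'\|_2^2\le Ch^{-2\nu}\|F'\|_2^2 .$$

Now $\langle F,\widehat T\rangle_2=\sum_i\langle\zeta_i,F_i\xi_i\rangle$, where $F_i=\sum_{j,k}N_{jk}^{-1}\mathbb 1_{i\in\mathcal N_{jk}}Q_jFP_k$. This sum has mean $\langle F,T\rangle_2$ and independent terms. Moreover,

$$\sum_i\|F_i\|_2^2=\sum_{j,k}\frac{\|Q_jFP_k\|_2^2}{N_{jk}}\le\frac{2\|F\|_2^2}{N}.$$

This proves the first bound.

In orthonormal bases adapted to the cells, each entry of $Z$ thus has variance at most $C\sigma^2$. Each entry of $\widehat G_j-G_j$ has variance at most $C/N\le C\sigma^2$. The second bound follows because $Z_0^2$ involves at most $CK$ entries. The entries of $Z$ are centered Gaussian quadratic forms, so their fourth moments are at most $C\sigma^4$. There are at most $CK^2$ of them, and Minkowski's inequality gives the third bound. $\square$

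**Lemma 5.2.** *If $D$ is large enough, then for every $h$ and every $W\in\mathcal U_h$ with instantaneous coefficients $(B,b)$,*

$$\sup_{I_j}|b|\le C\|Q_j^0W\|_2\quad(1\le j\le K),\qquad\|B\|\le C\|Q_1^0W\|_2 .$$

*Proof.* On the unit interval, consider the finite-dimensional space of operators $f\mapsto bf+\int_0^\cdot v(t,\cdot)f(t)\,dt$, with $b$ and $v$ polynomials of degree at most $d$. Those whose adjoint vanishes on $\Psi^0$ form a subspace. It decreases with $D$, and is therefore constant for large $D$.

The union over $D$ of the spaces $\Psi$ is dense in $\mathbb L^2$. Hence the union of the spaces $\Psi^0$ is dense in the orthogonal complement of the polynomials of degree at most $d$. An operator in the limiting subspace thus has finite rank. Multiplication by its coefficient $b$ is then compact, which forces $b=0$.

For large $D$, $b$ is therefore a linear function of the restriction of the adjoint to $\Psi^0$, and $\sup|b|$ is bounded by a constant times the norm of this restriction. The unitary rescaling from $I_j$ to $[0,1]$ preserves the space of operators considered and the value of $\sup|b|$. This gives the first inequality with a constant independent of $h$.

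For the second, $\chi_l$ is orthogonal to the polynomials of degree at most $d$. So the $\mathbb R^r$ component of $W^*g_l$ is $B^*e_l$. It remains to note that $g_l\in E_1^0$ and $\|g_l\|\le C$. $\square$

Let $\mathcal S(W)=QWT^*-TW^*Q$. By (4.2),

$$\mathcal S(W)=Q(WGU^*-UGW^*)Q\qquad\text{for }W\in\mathcal U_h. \tag{5.4}$$

No approximation of $G$ enters this identity, which is why $G$ needs no smoothness. The next lemma is the central step.

**Lemma 5.3.** *There are positive constants $c_0,h_0,\tau_0,D_0$, depending only on $(r,\kappa,\beta,L)$, such that, if $D\ge D_0$, $h\le h_0$ and $\tau\le\tau_0$, then*

$$\|\mathcal S(H)\|_2\ge c_0\|H\|_2\qquad\text{for all }H\in\mathcal V_h .$$

*Proof.* In this proof the constants do not depend on $D$.

*Approximation by $Q$.* Let $Q'$ be the projection on $\mathbb R^r\oplus\bigoplus_j\Psi_j$. The space $E$ is the orthogonal sum of $\bigoplus_j\Psi_j$ and of the graph of $a\mapsto\sum_la_l\chi_l'$, where $\chi'_l$ is the component of $\chi_l$ orthogonal to $\Psi_1$. By (4.1), $\|Q-Q'\|\le Ch^{1/2}$.

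An operator $H\in\mathcal V_h$ is an orthogonal sum of blocks. Each block is a polynomial on a square, on a triangle or, for the $u_l$, on an interval. After rescaling, the blocks lie in three fixed finite-dimensional spaces. The projection on $\Psi$ converges strongly to the identity as $D\to\infty$. Hence there are numbers $\alpha_D\to0$, independent of $h$, such that

$$\|H-Q'HQ'\|_2\le\alpha_D\|H\|_2\qquad\text{for all }H\in\mathcal V_h .$$

Put $\lambda=\alpha_D+h^{1/2}+\tau$, and assume $\lambda\le1$. We claim that

$$\|H-QHQ\|_2\le C\lambda\|H\|_2,\qquad\|[U_c,Q]\|+\|[U_c^{-1},Q]\|\le C\lambda, \tag{5.5}$$

where brackets denote commutators. The first bound follows from the two estimates above.

For the second, replace $b$ in $U^\circ$ by a function constant on each cell, at a cost $Ch$ in operator norm. Replace $U_c-U^\circ$ by $Q'V_hQ'$, at a cost $C(h^\beta+\alpha_D)$. Both new operators commute with $Q'$, so $\|[U_c,Q]\|\le C\lambda$. Finally, $[U_c^{-1},Q]=-U_c^{-1}[U_c,Q]U_c^{-1}$.

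*Reduction to a matrix expression.* Let $\|H\|_2=1$. Put $M=U_c^{-1}H$, $M_0=QMQ$ and $G_0=QGQ$, the last two being viewed as operators on $E$ when needed. Then $c\le\|M\|_2\le C$, and (5.5) gives $\|M-M_0\|_2\le C\lambda$.

The operator $M$ has the form (2.3) with square integrable coefficients, no instantaneous part, and a kernel vanishing for $t>s$. The kernels of $M$ and $M^*$ thus have disjoint supports. Therefore $\operatorname{tr}(M^2)=\langle M,M^*\rangle_2=0$, and

$$|\operatorname{tr}(M_0^2)|\le C\lambda. \tag{5.6}$$

In (5.4) we replace $U$ by $U_c$, move $Q$ past $U_c$ and $U_c^*$, and replace $M$ by $M_0$. Each operation costs at most $C\lambda$ in Hilbert–Schmidt norm. This gives

$$\|\mathcal S(H)-U_cFU_c^*\|_2\le C\lambda,\qquad F:=M_0G_0-G_0M_0^*. \tag{5.7}$$

*Lower bound for $F$.* On $E$ we have $L^{-1}\mathrm{Id}\le G_0\le L\,\mathrm{Id}$. Testing $F$ against $G_0^{-1}M_0$ and using (5.6), we find

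$$\langle G_0^{-1}M_0,F\rangle_2=\|G_0^{-1/2}M_0G_0^{1/2}\|_2^2-\operatorname{tr}(M_0^2)\ge L^{-2}\|M_0\|_2^2-C\lambda .$$

The left side is at most $L\|M_0\|_2\|F\|_2$. Hence $\|F\|_2\ge c$ when $\lambda$ is small enough. Since $\|U_c^{-1}\|\le C$, (5.7) gives $\|\mathcal S(H)\|_2\ge c-C\lambda$. Choosing $D_0$ large and $h_0,\tau_0$ small completes the proof. $\square$

### 5.3 Proof of Theorem 4.1

Fix $D$ large enough for Lemmas 5.2 and 5.3. The hypothesis gives $N\ge1$ and $h\le\delta$. The choice of $K$ gives

$$h^{2\beta}\asymp N^{-2\beta/(2\beta+2\nu+1)},\qquad\sigma^2\le Ch^{2\beta+1}. \tag{5.8}$$

By (A.3), $\|U\|\le(2+r)L$, so $AU$ lies in the ball used to define $\widehat\Theta$. The loss in (2.4) is therefore at most

$$L\min\{\|A(\widehat U-U)\|_2^2,\ C\}.$$

In particular, the theorem is trivial if $h>h_0$ or $\tau>\tau_0$. We exclude these cases.

*The good event.* By (A.5) and the Chernoff bound, all $N_{jk}$ are at least $N/2$, except with probability at most $K^2e^{-N/8}\le Ch^{2\beta}$. From now on we condition on observation sets with this property. Lemma 5.1, (5.8) and $\beta\ge1$ give

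$$\mathbb EZ_0^2\le Ch^{2\beta},\qquad\mathbb E\|Z\|_2^4\le Ch^{4\beta-2}\le Ch^{2\beta}. \tag{5.9}$$

Let $\Omega=\{Z_0\le1/(2L),\ \|Z\|_2\le c_0/4\}$. By Markov's inequality, $\mathbb P(\Omega^c)\le Ch^{2\beta}$. It is therefore enough to bound the loss on $\Omega$.

*The instantaneous part.* By (4.2),

$$\widehat R_j-Q_j^0U_h=\Big(Q_j^0ZP_j+Q_j^0(U-U_h)GP_j-Q_j^0U_h(\widehat G_j-G_j)\Big)\widehat G_j^{-1}P_j .$$

On $\Omega$ we have $\|\widehat G_j^{-1}\|\le2L$. Summing over $j$ and using (5.3), we get

$$\sum_j\|\widehat R_j-Q_j^0U_h\|_2^2\le C(\eta^2+Z_0^2).$$

The operator $Q_j^0\widehat W_j$ is the orthogonal projection of $\widehat R_j$ on a linear space containing $Q_j^0U_h$. Hence $\|Q_j^0(\widehat W_j-U_h)\|_2\le\|\widehat R_j-Q_j^0U_h\|_2$. We apply Lemma 5.2 to $\widehat W_j-U_h$. As each $Q_j$ has bounded rank, we obtain

$$\|\widehat U^\circ-U_h^\circ\|+\|Q(\widehat U^\circ-U_h^\circ)\|_2\le C(\eta+Z_0). \tag{5.10}$$

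*The memory part.* For $H\in\mathcal V_h$, we have $\|\widehat{\mathcal S}(H)-\mathcal S(H)\|_2\le2\|Z\|\,\|H\|_2$. On $\Omega$, the restrictions of $\mathcal S$ and $\widehat{\mathcal S}$ to $\mathcal V_h$ thus have all their singular values in $[c_0/2,C]$. Their least squares inverses $\mathcal S^+=(\mathcal S^*\mathcal S)^{-1}\mathcal S^*$ and $\widehat{\mathcal S}^+$ satisfy

$$\|\mathcal S^+\|+\|\widehat{\mathcal S}^+\|\le C,\qquad\|\widehat{\mathcal S}^+-\mathcal S^+\|\le C\|Z\|_2 .$$

By the definition of $\widehat V$,

$$\widehat V-V_h=-\widehat{\mathcal S}^+\,\widehat{\mathcal S}(\widehat U^\circ+V_h)=-\widehat{\mathcal S}^+\Big(\Xi+\mathcal S(U_h)+\widehat{\mathcal S}(\widehat U^\circ-U_h^\circ)\Big),$$

where $\Xi=QU_hZ^*-ZU_h^*Q$.

We bound the three terms in turn. First, $\|\Xi\|_2\le C\|Z\|_2$. Second, the right side of (5.4) vanishes at $W=U$, so

$$\|\mathcal S(U_h)\|_2\le C\|Q(U_h-U)\|_2\le C\eta .$$

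Third, the last term has norm at most $2\|\widehat T\|\,\|Q(\widehat U^\circ-U_h^\circ)\|_2\le C(\eta+Z_0)$. Consequently,

$$\|\widehat V-V_h+\mathcal S^+\Xi\|_2\le C\big(\eta+Z_0+\|Z\|_2^2\big).$$

Combining this with (5.3), (5.10) and the inequality $\|AW\|_2\le\|A\|_2\|W\|$, we get on $\Omega$

$$\|A(\widehat U-U)\|_2\le\|A\,\mathcal S^+\Xi\|_2+C\big(\eta+Z_0+\|Z\|_2^2\big). \tag{5.11}$$

*The leading term.* The random element $\mathcal S^+\Xi$ of $\mathcal V_h$ is the image of $Z$ by a deterministic linear map of norm at most $C$. By Lemma 5.1, it is centered and its covariance operator is at most $C\sigma^2\,\mathrm{Id}$. For any orthonormal basis $(H_q)$ of $\mathcal V_h$, it follows that

$$\mathbb E\|A\,\mathcal S^+\Xi\|_2^2\le C\sigma^2\sum_q\|AH_q\|_2^2 .$$

Choose the basis so that each $H_q$ has its range in a single $\mathbb L^2(I_j)$. For $f$ supported in one cell, $\sup|J^\rho f|\le\int|f|\le h^{1/2}\|f\|$. Hence $\|AH_q\|_2^2\le h$. Since $\dim\mathcal V_h\le CK^2$,

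$$\mathbb E\|A\,\mathcal S^+\Xi\|_2^2\le CK\sigma^2\le Ch^{2\beta}.$$

With (5.9) and (5.11), this gives $R(\widehat\Theta)\le C(\tau^2+h^{2\beta})$. The result follows from (5.8). $\square$

### 5.4 Proof of Theorem 4.2

**Upper bound.** Theorem 4.1 gives the second term of the minimum for large $n$. The zero estimator has bounded risk, which covers small values of $n$ and of $n_0$. It remains to obtain the first term from the complete pairs when $n_0$ is large.

Take $K=\lceil n_0^{1/(2\beta+1)}\rceil$. Let $A_s\in\mathcal H$ represent the functional $\varphi\mapsto(A\varphi)(s)$. Its norm is bounded, and its $\mathbb L^2$ component is $\mathbb 1_{t\le s}(s-t)^{\rho-1}/(\rho-1)!$. We have $(\Theta X)(s)=\xi(U^*A_s)$.

Approximate $U$ by piecewise polynomials, now on both triangles. This shows that $U^*A_s$ is within $Ch^\beta$ of a known space $\Phi^s$ of dimension $p_s\le CK$. This space consists of $\mathbb R^r$ and of the piecewise polynomials of degree at most $\rho+d$ with breaks at the ends of the cells and at $s$.

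For each $s$, regress $Y(s)$ by ordinary least squares on the variables $\xi(\varphi)$, $\varphi\in\Phi^s$. By Gaussianity, the population residual is independent of the regressors. Its variance $\sigma_s^2$ is at most $Ch^{2\beta}+\operatorname{Var}\epsilon(s)$. The formula for the mean of an inverse Wishart matrix bounds the prediction error at $s$ by

$$Ch^{2\beta}+\frac{\sigma_s^2\,p_s}{n_0-p_s-1}.$$

By (A.2), $\mathbb E\|\epsilon\|^2\le L\|\iota_m\|_2^2$. Integrating over $s$ gives a risk at most $C(h^{2\beta}+K/n_0)\le Cn_0^{-2\beta/(2\beta+1)}$.

**Lower bound.** We use the families (b) and (c) of Section 5.1, with the intervals of (A.6) ordered so that $I^-$ is on the left. We reveal all the responses completely, which can only decrease the minimax risk.

*The hypotheses.* Let $p\ge32$ be an integer and $c_1>0$ a small constant. Split $I^-$ into $p$ equal intervals. Let $\phi_1,\dots,\phi_p$ be the copies on these intervals of a fixed nonzero $\phi\in C_c^\infty(0,1)$, obtained by an affine change of variable. For $\omega\in\{-1,1\}^p$, put

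$$x_\omega=c_1p^{-\beta-\rho}\sum_{i=1}^p\omega_i\phi_i .$$

Then $\gamma=\|w_\omega\|$ does not depend on $\omega$, and

$$\|x_\omega^{(\rho)}\|_{C^\beta}\le Cc_1,\qquad\gamma\asymp c_1p^{-\beta},\qquad\|x_\omega\|_{H^m}\le Cc_1p^{-\beta-\nu}. \tag{5.12}$$

The last bound follows by interpolation between $\mathbb L^2$ and $H^\rho$. For small $c_1$, the models (b) belong to $\mathcal P(0)\subset\mathcal P(\tau)$. The models (c) belong to $\mathcal P(\tau)$ provided that $p^{-\beta}\le\tau$.

*Separation.* The Varshamov–Gilbert lemma (Tsybakov, 2009, Lemma 2.9) gives at least $2^{p/8}$ vectors $\omega$ at mutual Hamming distance at least $p/8$. For two of them, $\|w_\omega-w_{\omega'}\|^2\ge\gamma^2/2$.

Restrict the output of $A(U_\omega-U_{\omega'})$ to $I^+$. In (b) we obtain $-(w_\omega-w_{\omega'})\otimes y$, and in (c) the same operator divided by $1-\gamma^2$. In both families, therefore,

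$$\|A(U_\omega-U_{\omega'})\|_2^2\ge\|y\|^2\gamma^2/2. \tag{5.13}$$

*Divergences.* Let $\mathcal C_0$ be the operator (5.2) for $x=0$. It equals $FF^*$ for the invertible operator

$$F=\begin{pmatrix}\mathrm{Id}&0\\A_m&\mathrm{Id}\end{pmatrix},$$

so $\mathcal C_0\ge c\,\mathrm{Id}$. For small $c_1$, all the operators $\mathcal C$ considered below are close to $\mathcal C_0$ and differ from it by finite rank.

The Kullback–Leibler divergence between the Gaussian laws given by two such operators $\mathcal C$ and $\mathcal C'$ is

$$\tfrac12\sum_i\big(\mu_i-\log(1+\mu_i)\big)\le C\|\mathcal C-\mathcal C'\|_2^2,$$

where the $\mu_i$ are the eigenvalues of $\mathcal C'^{-1/2}(\mathcal C-\mathcal C')\mathcal C'^{-1/2}$. A complete pair thus contributes at most $C\gamma^2$ to the divergence between two hypotheses of the same family.

For an incomplete pair, (A.6) allows us to replace the upper left block $G$ of (5.2) by $\mathrm{Id}$, keeping the other blocks, without changing the law of what is observed. After this replacement, the operators of family (c) all coincide, so the contribution is zero.

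Those of family (b) differ only by $z\otimes(x_\omega-x_{\omega'})$, from $\mathcal H$ to $H^m$, and by its adjoint. Restricting the curves cannot increase the divergence. By (5.12), the contribution is at most $Cc_1^2p^{-2\beta-2\nu}$.

*Conclusion.* Let $p_0=\max\{32,\lceil(n_0+1)^{1/(2\beta+1)}\rceil\}$. Choose

$$p=\max\{p_0,\lceil n^{1/(2\beta+2\nu+1)}\rceil\}\ \text{ for (b)},\qquad p=\max\{p_0,\lceil\tau^{-1/\beta}\rceil\}\ \text{ for (c), if }\tau>0 .$$

In each case, the divergence between the laws of the whole sample under two hypotheses is at most $Cc_1^2p$. By Fano's inequality, any test among the selected hypotheses has maximal error probability at least

$$1-\frac{Cc_1^2p+\log2}{(p/8)\log2}\ge\frac12$$

for small $c_1$. By (2.4), (A.1) and (5.13), the minimax risk is at least $cp^{-2\beta}$. The two families therefore give the lower bounds

$$c\min\Big\{(n_0+1)^{-\frac{2\beta}{2\beta+1}},\,n^{-\frac{2\beta}{2\beta+2\nu+1}}\Big\}\qquad\text{and}\qquad c\min\Big\{(n_0+1)^{-\frac{2\beta}{2\beta+1}},\,\tau^2\Big\}.$$

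Their maximum is at least $c/2$ times (1.2), which proves the theorem. $\square$

The last three rows of Table 1 are the case $n_0=0$. For the first row, the upper bound above uses only complete pairs, and the lower bound remains valid when the incomplete pairs are removed. This proves Corollary 4.3.
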